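# Transformers that implement preconditioned gradient descent are universal up to a determinant

Claude

*Autonomous unpublished manuscript*

## Abstract

With the sparse weights introduced by Ahn, Cheng, Daneshmand and Sra, a linear transformer runs gradient descent on its prompt, using one fixed matrix preconditioner per layer. We ask: *How much does this description restrict the estimator that comes out?* We characterize all estimators that these networks can approximate from $n\ge d$ Gaussian examples in dimension $d$. Write an estimator as $I-R(S)$ applied to the least squares solution, where $S$ is the sample covariance. It can be approximated if and only if $\det R$ vanishes or belongs to an explicit matrix analogue of the Laguerre–Pólya class. Apart from this one scalar function, $R$ may be an arbitrary measurable map. In particular, preconditioned gradient descent can compute ridge regression in any $d-1$ coordinates, but not in all $d$. We also find the statistical cost of the obstruction. With noisy labels and $n$ proportional to $d$, the best loss over all depths exceeds the Bayes risk by a relative amount $\Theta(d^{-2})$. Preconditioning by multiples of the inverse covariance leaves a relative excess of $\Theta(1)$.

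## 1 Introduction

A common way to explain in-context learning is to match the forward pass of a transformer with a familiar algorithm. For linear regression, the usual match is gradient descent (Garg et al., 2022; Akyürek et al., 2023; von Oswald et al., 2023). Ahn et al. (2023) make the match exact for linear attention with sparse weights: layer $\ell$ takes one gradient step, preconditioned by a trainable matrix $A_\ell$. They prove that the family $A_\ell=a_\ell\Sigma^{-1}$, where $\Sigma$ is the covariance of the inputs, contains points with arbitrarily small loss gradient. Their experiments suggest that it contains global minimizers.

Such a network appears to be very limited. It has no momentum and no scratch space, and its preconditioners cannot depend on the prompt. However, steps with different preconditioners do not commute, so a long sequence of them may behave quite differently from a single step. This paper studies *which learning rules a sequence of preconditioned gradient steps can express.*

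**Overview of the results.**

▸ We characterize the expressible rules at unrestricted depth (Theorem 1). Each rule has a residual matrix $R(S)$. Its determinant must be an entire function of a specific form, and there is no other constraint.

▸ We show that a rule which shares its determinant with a finite network can also be approximated in the in-context loss, despite the unbounded Gaussian inputs (Theorem 2).

▸ We determine the order of the optimal excess loss under label noise (Theorem 3). Sparse transformers stay bounded away from the Bayes risk uniformly in depth, and in high dimension the relative gap is $\Theta(d^{-2})$. For the family $A_\ell=a_\ell\Sigma^{-1}$, it is $\Theta(1)$.

### 1.1 Related works

Optimal single layers are described by Ahn et al. (2023), Mahankali et al. (2023) and Zhang et al. (2023). For tied weights, Gatmiry et al. (2024) show that the optimal preconditioner is close to the inverse covariance when prompts are long. Ott (2026) shows that for two tied layers in dimension two, it acquires a skew-symmetric part once $n\ge15$. These works describe minimizers at a given depth. We know of no earlier description of the closure of the sparse model, or of the order of its excess loss under noise at unrestricted depth.

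Richer architectures can approximate ridge regression. Bai et al. (2023) give a construction with extra hidden coordinates. Vladymyrov et al. (2024) observe that the GD++ model of von Oswald et al. (2023), which also updates the covariates, performs like ridge regression with a fixed penalty. Ali et al. (2019) bound the risk of gradient flow by a constant times that of ridge regression. Theorem 3 shows that no scalar stepsize schedule brings this factor down to one in the Bayes setting, while matrix schedules bring it to $1+\Theta(d^{-2})$.

Several of our tools are borrowed. Generating polynomial multipliers by Lie brackets and then applying Weierstrass approximation is the method of ensemble control (Li and Khaneja, 2006; Agrachev et al., 2016). The computational power of products of simple matrices is familiar from Ben-Or and Cleve (1992). For $d=1$, Theorem 1 is a form of the classical Laguerre–Pólya theorem (Levin, 1980, Ch. VIII), and the last step of our necessity proof follows the classical argument. The multivariate theory of Borcea and Brändén (2010) concerns stable polynomials, and our determinants need not be stable. We also use the transference argument of Calderón (1968) and spectral averaging as in Simon and Wolff (1986).

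## 2 Setting: learning rules of sparse linear transformers

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms. The cone of positive definite $d\times d$ matrices is $\mathbb S_{++}$.

**Data distribution.** Let $n\ge d$ and $\Sigma\succ0$. Draw independently $x^{(1)},\dots,x^{(n+1)}\sim\mathcal N(0,\Sigma)$, $w_\star\sim\mathcal N(0,\Sigma^{-1})$ and $\varepsilon_1,\dots,\varepsilon_n\sim\mathcal N(0,\sigma^2)$. The labels are $y^{(i)}=\langle w_\star,x^{(i)}\rangle+\varepsilon_i$, and the prompt is
$$Z_0=\begin{bmatrix}x^{(1)}&\cdots&x^{(n)}&x^{(n+1)}\\ y^{(1)}&\cdots&y^{(n)}&0\end{bmatrix}.$$
The multi-layer model of Ahn et al. (2023) is the case $\sigma=0$. Theorems 1 and 2 hold for every $\sigma\ge0$.

**Architecture.** Let $M=\operatorname{diag}(I_n,0)$. Given real $d\times d$ matrices $A=(A_0,\dots,A_{L-1})$, set
$$Z_{\ell+1}=Z_\ell+\frac1nP_\ell Z_\ell MZ_\ell^\top Q_\ell Z_\ell,\qquad P_\ell=\begin{bmatrix}0&0\\0&1\end{bmatrix},\quad Q_\ell=-\begin{bmatrix}A_\ell^\top&0\\0&0\end{bmatrix}.\tag{1}$$
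The prediction is $-[Z_L]_{d+1,n+1}$. The in-context loss $f$ is its mean squared error against $\langle w_\star,x^{(n+1)}\rangle$.

The substitution $x\mapsto\Sigma^{-1/2}x$, $w_\star\mapsto\Sigma^{1/2}w_\star$, $A_\ell\mapsto\Sigma^{1/2}A_\ell\Sigma^{1/2}$ preserves labels and predictions. We therefore take $\Sigma=I$, so that the family $A_\ell=a_\ell\Sigma^{-1}$ becomes $A_\ell=a_\ell I$.

**Learning rules.** Put
$$S=\frac1n\sum_{i=1}^nx^{(i)}x^{(i)\top},\qquad g=\frac1n\sum_{i=1}^ny^{(i)}x^{(i)},\qquad\lambda=\frac{\sigma^2}{n}.$$
A *rule* is a measurable map $R:\mathbb S_{++}\to\mathbb R^{d\times d}$. It predicts $\langle\hat w_R,x^{(n+1)}\rangle$, where
$$\hat w_R=(I-R(S))\,S^{-1}g,$$
and $f(R)$ denotes its loss. Every estimator of the form $\Psi(S)g$ arises in this way. Least squares is $R=0$, and ridge regression is $R_\lambda=\lambda(\lambda I+S)^{-1}$.

The first assertion below is Lemma 1 of Ahn et al. (2023), with the transpose in (1) noted by Ott (2026). The second is the usual Bayes decomposition. Both are checked in Appendix D.1.

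**Lemma 1 (Forward pass and loss).** *The network (1) computes the iteration $w_{\ell+1}=w_\ell-A_\ell(Sw_\ell-g)$ from $w_0=0$. Its rule is*
$$R_A(S)=(I-A_{L-1}S)\cdots(I-A_0S).$$
*The Bayes risk is $f_{\rm Bayes}=\mathbb E\operatorname{Tr}R_\lambda$, and every rule satisfies*
$$f(R)=f_{\rm Bayes}+\|R-R_\lambda\|_\lambda^2,\qquad\text{where }\ \|R\|_\lambda^2:=\mathbb E\big\|R(S)(I+\lambda S^{-1})^{1/2}\big\|_F^2.\tag{2}$$

**Goal: the closure of the model.** A rule $R$ is *expressible* if $R_{A^{(k)}}(S)\to R(S)$ in probability for some sequence of networks of arbitrary depths. Given $S$, the vectors $x^{(n+1)}$ and $S^{-1}g$ are independent nondegenerate Gaussians, so this is equivalent to convergence in probability of the predictions. Table 1 lists our results.

| Result | Dimensions | Noise | Guarantee |
|---|---|---|---|
| Theorem 1 | $n\ge d\ge1$ | $\sigma\ge0$ | all expressible rules |
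| Theorem 2 | $d\ge3,\ n\ge d+2$ | $\sigma\ge0$ | approximation in the loss |
| Theorem 3(a) | $n\ge d\ge1$ | $\sigma>0$ | positive gap to the Bayes risk |
| Theorem 3(b) | $n/d\to\gamma>1$ | $\sigma^2=\lambda n$ | sharp order of the gap |

*Table 1: Summary of the results. Depth is unrestricted throughout.*

## 3 The rules expressed by deep sparse transformers

### 3.1 Warm-up: one dimension

For $d=1$, the rule $R_A(s)=\prod_\ell(1-a_\ell s)$ is a polynomial with real roots. By the Laguerre–Pólya theorem, the locally uniform limits of such polynomials on $\mathbb C$ are the functions
$$e^{-cs-\beta s^2/2}\prod_j(1-a_js)e^{a_js},\qquad c,a_j\in\mathbb R,\quad\beta\ge0,\quad\sum_ja_j^2<\infty.$$
This class contains the gradient flow residual $e^{-ts}$. It excludes the ridge residual $\lambda/(\lambda+s)$, whose logarithm is strictly convex, because $\log|R_A|$ is concave between roots.

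### 3.2 General dimension

In higher dimension, only the determinant remains this rigid. Let $\mathcal{LP}_d$ be the class of functions
$$D(S)=\exp\Big(-\operatorname{Tr}(\Gamma S)-\frac12\sum_{i=1}^{d^2}\operatorname{Tr}\big((G_iS)^2\big)\Big)\prod_{j=1}^\infty\det(I-A_jS)\,e^{\operatorname{Tr}(A_jS)},\tag{3}$$
where $\Gamma,G_i,A_j$ are real $d\times d$ matrices and $\sum_j\|A_j\|_F^2<\infty$. Each such $D$ is an entire function of the entries of the symmetric matrix $S$, and $D(0)=1$.

**Theorem 1 (Universality up to a determinant).** *Let $n\ge d\ge1$. A rule $R$ is expressible if and only if there is $D\in\mathcal{LP}_d\cup\{0\}$ such that*
$$\det R(S)=D(S)\quad\text{almost surely.}$$
*If $\det R=1$, the approximating networks can be chosen with symmetric preconditioners and with $\sum_\ell\|A_\ell\|_F^2\to0$.*

Sufficiency is proved in Appendix A.2 and necessity in Appendix B.2. The theorem has two immediate consequences.

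- **Any $d-1$ coordinates can be prescribed.** Given a measurable $\Psi$, take $R=I-\Psi(S)S$ and replace one row by zero. The resulting rule is singular, hence expressible. It agrees with $\Psi(S)g$ in $d-1$ coordinates and with least squares in the remaining one. Here $\Psi$ may be discontinuous: it may describe principal component regression, or switch between algorithms after testing $S$.
- **Ridge regression is not expressible for $\lambda>0$.** Otherwise some entire function would satisfy $D(S)\det(I+S/\lambda)=1$ on a set of positive measure, and hence everywhere. This fails at $S=-\lambda I$.

Each direction of the proof starts from an identity. For sufficiency, the rank-one step $e=uu^\top S$ satisfies
$$[e,[e,[e,Y]]]=(u^\top Su)^2\,[e,Y].$$
Commutators of steps therefore multiply an update by a function of the prompt, even though no preconditioner sees the prompt. Commutators are traceless, so this mechanism leaves the determinant unchanged.

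For necessity, let $H$ be the symmetric Gaussian matrix with $\mathbb E H_{ij}H_{kl}=\delta_{ik}\delta_{jl}+\delta_{il}\delta_{jk}$. Every real matrix $B$, symmetric or not, satisfies
$$\mathbb E\operatorname{Tr}\big((BH)^2\big)=\|B\|_F^2+(\operatorname{Tr}B)^2.\tag{4}$$
Consequently, away from the zeros of the determinant, every nonzero layer contributes negatively to the Laplacian of $\log|\det R_A|$. No other layer can cancel that contribution. The main work is to use this fact when the zeros are uncontrolled and the convergence holds only in probability.

### 3.3 Approximation in the in-context loss

Convergence in probability does not control the loss, because a deep network can be enormous on rare prompts. The next result provides that control.

**Theorem 2 (Mean-square approximation).** *Let $d\ge3$ and $n\ge d+2$, and let $R$ be a rule with $\|R\|_\lambda<\infty$. Then $\inf_{L,A}\|R_A-R\|_\lambda=0$ in each of the following cases.*

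*(a) $\det R=\det R_{A'}$ for some finite network $A'$, or $\det R=0$.*

*(b) $\|S^{1/2}R(S)S^{-1/2}\|\le1$ and $\det R(S)=e^{-c\operatorname{Tr}S}$ for some $c>0$. In this case it suffices to use preconditioners with $A_\ell+A_\ell^\top\succeq0$.*

The proof is in Appendix A.3. By (a), minimizing the loss over all networks is the same as minimizing it over all measurable rules whose determinant is that of a network. In (b), no step points in an ascent direction of the empirical risk.

## 4 The optimal loss under label noise

Let $f_\infty$ be the infimum of the loss over all depths and all preconditioners. Let $f_\infty^{\rm cov}$ be the infimum over all depths and all preconditioners $A_\ell=a_\ell\Sigma^{-1}$ with $a_\ell\in\mathbb R$.

**Theorem 3 (The cost of the determinant).**

*(a) For all $n\ge d\ge1$ and $\sigma>0$, we have $f_\infty>f_{\rm Bayes}$.*

*(b) Fix $\lambda>0$ and $\gamma\in(1,\infty)$. Let $d\to\infty$ with $n/d\to\gamma$ and $\sigma^2=\lambda n$. There are constants $c,C>0$, depending only on $\lambda$ and $\gamma$, such that for all large $d$,*
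$$\frac cd\le f_\infty-f_{\rm Bayes}\le\frac Cd,\qquad\qquad cd\le f_\infty^{\rm cov}-f_{\rm Bayes}\le d.$$
*The upper bound $C/d$ still holds if all preconditioners must satisfy $A_\ell+A_\ell^\top\succeq0$.*

The scaling in (b) keeps the signal-to-noise ratio of constant order. By Jensen's inequality, $\frac{\lambda}{1+\lambda}d\le f_{\rm Bayes}\le d$, so the two relative gaps are $\Theta(d^{-2})$ and $\Theta(1)$. Thus, with noisy labels and large dimension and depth, every network preconditioned by the inverse covariance is suboptimal by a constant factor *within the sparse architecture*. This happens even though the whitened problem is rotation invariant.

The proof is in Appendix C. The rate $1/d$ has a simple source. The function $\log\det R_\lambda$ differs from a multiple of $\operatorname{Tr}S$ by a fluctuation of order one. Theorem 2 lets us spread this discrepancy over $d$ eigendirections, at a cost of $d\cdot d^{-2}$. The lower bound shows that no product of determinants removes the discrepancy, and it requires estimates that are uniform in both depth and dimension.

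## 5 Discussion

At unrestricted depth, knowing that a transformer implements preconditioned gradient descent says that its estimate has the form $\Psi(S)g$ and constrains one scalar function of $S$. It says nothing more. We close with two directions.

**Beyond sparse parameters.** Ahn et al. (2023) also study weights that update the covariates, and these escape the obstruction. Take $P_\ell=\operatorname{diag}(\frac12I,1)$ and $Q_\ell=-\operatorname{diag}(hI,0)$ with $h=1/(\lambda L)$. In each eigendirection of $S$, the covariance and the residual evolve by $s\mapsto s(1-hs/2)^2$ and $r\mapsto r(1-hs)$. This is a consistent discretization of $\dot s=-s^2$, $\dot r=-sr$, whose solution has $r(t)=1/(1+ts(0))$. Hence the rule converges pointwise to $R_\lambda$ as $L\to\infty$. We have not characterized the closure of this larger model.

**Finite depth and training.** Our lower bounds hold at every depth, but our approximation results give no bound on the depth they need. We also make no claim that training finds these networks. It would be useful to know the smallest depth at which matrix preconditioners beat $f_\infty^{\rm cov}$ by a constant factor. Theorem 3 requires label noise, and it does not address optimality at finite depth when $\sigma=0$.

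# Appendix

## A Proofs of the approximation results

A *field* is a measurable map $\mathbb S_{++}\to\mathbb R^{d\times d}$. Operations on fields are pointwise, and matrix decompositions are chosen measurably. The matrix units are denoted by $E_{ij}$. We work with
$$\widetilde R=S^{1/2}RS^{-1/2},\qquad\widehat A=S^{1/2}AS^{1/2},$$
so that $\widetilde R_A=(I-\widehat A_{L-1})\cdots(I-\widehat A_0)$. We will use the product formulas
$$e^{Y+Y'}=\lim_{N}\big(e^{Y/N}e^{Y'/N}\big)^N,\qquad e^{[Y,Y']}=\lim_{N}\big(e^{Y/N}e^{Y'/N}e^{-Y/N}e^{-Y'/N}\big)^{N^2}.\tag{5}$$

### A.1 Generating fields by brackets

**Lemma 2.** *Let $\mathfrak r$ be a real Lie algebra of fields that is closed under convergence in probability.*

*(a) If $d\ge2$ and $\widehat A\in\mathfrak r$ for all symmetric $A$, then $\mathfrak r$ contains every field with values in $\mathfrak k=\mathfrak{sl}_d$, the traceless matrices.*

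*(b) If $d\ge3$ and $\widehat A\in\mathfrak r$ for all skew-symmetric $A$, then $\mathfrak r$ contains every field with values in $\mathfrak k=\mathfrak{so}_d$, the skew-symmetric matrices.*

*Proof.* Let $\mathfrak g\subset\mathfrak r$ be the Lie algebra generated by the given fields $\widehat A$. Its members are continuous. At each $S$, their values fill $\mathbb R^{d\times d}$ in case (a), since commutators of symmetric matrices span $\mathfrak{so}_d$. They fill $\mathfrak{so}_d$ in case (b).

**1. One multiplier.** Consider the following generators $e$ and scalar functions $q$:
$$\begin{aligned}&\text{(a)}\quad e=S^{1/2}uu^\top S^{1/2},&&q=(u^\top Su)^2,\\&\text{(b)}\quad e=S^{1/2}(uv^\top-vu^\top)S^{1/2},&&q=(u^\top Su)(v^\top Sv)-(u^\top Sv)^2.\end{aligned}$$
Here $u\ne0$ in (a), and $u,v$ are linearly independent in (b). In a suitable orthonormal basis, $e(S)$ equals $\sqrt q\,E_{11}$ or $\sqrt q\,(E_{12}-E_{21})$, respectively. Computing in that basis gives
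$$[e,[e,[e,Y]]]=\pm q\,[e,Y]\qquad(Y\in\mathfrak g),$$
with the plus sign in (a) and the minus sign in (b).

Let $\mathfrak h_q$ consist of the $\mathfrak k$-valued $Y\in\mathfrak g$ such that $q^kY\in\mathfrak g$ for all $k\ge0$. It is an ideal of $\mathfrak g$, and the identity shows that it contains $[e,\mathfrak g]$. Its values at any $S$ therefore form an ideal of $\mathfrak k$. In (a), this ideal is nonzero and $\mathfrak{sl}_d$ is simple. In (b), it contains $E_{ij}-E_{ji}$ for $i\le2<j$, and these matrices generate $\mathfrak{so}_d$. In both cases, the values of $\mathfrak h_q$ at $S$ fill $\mathfrak k$.

**2. All polynomial multipliers.** The functions $q$ separate the points of $\mathbb S_{++}$. This is clear in (a). In (b), suppose that they all agree at $S$ and $S'$. Choose a basis in which these two quadratic forms are $I$ and $\operatorname{diag}(\theta_i)$. Then $\theta_i\theta_j=1$ for $i\ne j$, which forces $\theta_i=1$ because $d\ge3$ and $\theta_i>0$.

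The functions $q$ are quadratic polynomials, so finitely many of them, $q_1,\dots,q_r$, span the rest. Let $\mathfrak h$ be the span of the brackets $[Y_1,[Y_2,\dots,[Y_{r-1},Y_r]]]$ with $Y_i\in\mathfrak h_{q_i}$. Since $[\mathfrak k,\mathfrak k]=\mathfrak k$, the values of $\mathfrak h$ fill $\mathfrak k$ at every $S$. Absorbing the powers of $q_i$ into $Y_i$ shows that $p(q_1,\dots,q_r)\,\mathfrak h\subset\mathfrak g$ for every polynomial $p$.

**3. Passing to the closure.** By the Stone–Weierstrass and Lusin theorems, polynomials in $q_1,\dots,q_r$ approximate every measurable function $\phi$ in probability. Hence $\phi\,\mathfrak h\subset\mathfrak r$.

By continuity, $\mathbb S_{++}$ can be partitioned into countably many measurable sets, on each of which a fixed finite subset of $\mathfrak h$ is a pointwise basis of $\mathfrak k$. Every $\mathfrak k$-valued field is thus a pointwise limit of finite sums $\sum_i\phi_iY_i$ with $Y_i\in\mathfrak h$. ∎

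### A.2 Proof of Theorem 1: sufficiency

Expressible rules are closed under products, by concatenating networks, and under limits in probability.

**1. Determinant one.** This case is trivial for $d=1$, so let $d\ge2$. Let $\mathcal E$ be the set of limits in probability of $\widetilde R_A$ along sequences with symmetric preconditioners and $\sum_\ell\|A_\ell\|_F^2\to0$. It is also closed under products and limits in probability.

For symmetric $A$ and real $t$, the set $\mathcal E$ contains $e^{t\widehat A}=\lim_N(I+t\widehat A/N)^N$, because the squared norms of these $N$ layers sum to $t^2\|A\|_F^2/N$. By (5), the set $\{Y:e^{tY}\in\mathcal E\text{ for all }t\in\mathbb R\}$ satisfies the hypotheses of Lemma 2(a). So $e^Y\in\mathcal E$ for every traceless field $Y$. By polar decomposition, every field of determinant one is a product of two such exponentials. This also proves the last assertion of the theorem.

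**2. The determinant of a finite network.** Suppose that $\det R=\det R_A$. This polynomial is nonzero almost surely, and $R=(RR_A^{-1})R_A$ is expressible by Step 1.

**3. General determinants.** Every $D\in\mathcal{LP}_d\cup\{0\}$ is a limit in probability of determinants $D_k$ of finite networks. To see this, truncate the product in (3) and use
$$\det(I-\Gamma S/N)^N\to e^{-\operatorname{Tr}(\Gamma S)},\qquad\Big[\det\Big(I-\frac{GS}{\sqrt{2N}}\Big)\det\Big(I+\frac{GS}{\sqrt{2N}}\Big)\Big]^N\to e^{-\frac12\operatorname{Tr}((GS)^2)}.$$
For $D=0$, use in addition $e^{-k\operatorname{Tr}S}\to0$.

Now let $\det R=D$. Write $R=U\operatorname{diag}(\delta_1,\dots,\delta_d)V$ with $U,V\in SO(d)$ and $|\delta_1|\le\delta_2\le\dots\le\delta_d$. Suppose first that $\delta_2\cdots\delta_d>0$ almost surely, as is the case when $D\in\mathcal{LP}_d$. Replacing $\delta_1$ by $D_k/(\delta_2\cdots\delta_d)$ gives rules that are expressible by Step 2 and converge to $R$ in probability. If $D=0$, first add $\epsilon$ to $\delta_2,\dots,\delta_d$, and then let $\epsilon\downarrow0$. ∎

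### A.3 Proof of Theorem 2

The commutators used above can grow too fast to be integrable. We avoid this by taking commutators only of rotations, which are bounded.

**1. A closure that is stable under products.** Call a field *tempered* if its norm is bounded by a polynomial in $\|S\|$. For integers $m\ge0$, put
$$|\Phi|_m^2=\mathbb E\big[\operatorname{Tr}(S^{-1})(1+\|S\|)^m\|\Phi\|^2\big].$$
Tilting the law of $S$ by $e^{t\operatorname{Tr}S}$, with $t<n/2$, gives another Wishart law. Since $n\ge d+2$, it follows that
$$\mathbb E\big[\operatorname{Tr}(S^{-1})e^{t\operatorname{Tr}S}\big]<\infty\qquad(t<n/2).\tag{6}$$
Moreover, $\|R\|_\lambda^2=\mathbb E\|S^{-1/2}\widetilde R(S+\lambda I)^{1/2}\|_F^2\le(1+\lambda)|\widetilde R|_1^2$.

Let $\mathcal C$ be the set of tempered fields that can be approximated by fields $\widetilde R_A$ in every norm $|\cdot|_m$. Define $\mathcal C_+\subset\mathcal C$ in the same way, using only preconditioners with $A_\ell+A_\ell^\top\succeq0$. Both sets are closed under uniformly bounded limits in probability.

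Both are also closed under products. Indeed,
$$\Phi\Phi'-\widetilde R_A\widetilde R_{A'}=(\Phi-\widetilde R_A)\Phi'+\widetilde R_A(\Phi'-\widetilde R_{A'}).$$
First choose $A$ to make the first term small, using that $\Phi'$ is tempered. Then choose $A'$ to make the second term small, using that the now fixed $\widetilde R_A$ is tempered.

If $A+A^\top\succeq0$ and $t\ge0$, then $\|e^{-t\widehat A}\|\le1$ and $\|(I-t\widehat A/N)^N\|\le e^{t\|A\|\operatorname{Tr}S}$. By (6) and dominated convergence, $e^{-t\widehat A}\in\mathcal C_+$ for small $t$. Taking products extends this to all $t\ge0$.

**2. Rotations and coordinate contractions.** By (5) and Step 1, the skew-symmetric fields $Y$ with $e^{tY}\in\mathcal C_+$ for all real $t$ satisfy the hypotheses of Lemma 2(b). Hence $\mathcal C_+$ contains every $SO(d)$-valued field.

The field $S^{1/2}E_{jj}S^{1/2}$ equals $S_{jj}$ times a rank-one orthogonal projection. Conjugating by a rotation field, we obtain
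$$\exp(-tS_{jj}E_{\iota\iota})\in\mathcal C_+,\qquad I+tS_{jj}E_{\iota\iota}\in\mathcal C\tag{7}$$
for all $t\ge0$, all $j$, and every measurable index $\iota=\iota(S)\in\{1,\dots,d\}$.

**3. Proof of (b).** By the singular value decomposition,
$$\widetilde R=U\exp\big(-c\operatorname{Tr}(S)\operatorname{diag}(\pi)\big)V,$$
where $U,V$ are rotation fields and $\pi(S)$ is a probability vector. Multiplying the first field in (7) over $j$ gives $\exp(-\frac cN\operatorname{Tr}(S)E_{\iota\iota})\in\mathcal C_+$. Products of $N$ such fields realize every $\pi$ whose entries are multiples of $1/N$. Letting $N\to\infty$ gives $\widetilde R\in\mathcal C_+$.

**4. Proof of (a).** Fix $i\ne j$ and a bounded measurable set $\Omega\subset\mathbb S_{++}$. Let $\iota=j$ on $\Omega$ and $\iota=i$ elsewhere. By (7),
$$\big(I+\tfrac tNS_{11}E_{ii}\big)^N\exp(-tS_{11}E_{\iota\iota})\in\mathcal C.$$
These fields are uniformly bounded on $\Omega$. Outside $\Omega$ their norm is at most one, since $(1+z/N)^Ne^{-z}\le1$ for $z\ge0$. Their limit $\exp(tS_{11}\mathbf 1_\Omega(E_{ii}-E_{jj}))$ therefore lies in $\mathcal C$.

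Products and bounded limits now give $e^\Lambda\in\mathcal C$ for every bounded, traceless, diagonal field $\Lambda$. Together with the rotations, this shows that $\mathcal C$ contains every bounded field of determinant one.

Suppose that $\det R=\det R_{A'}$. Let $R_k$ equal $R$ where $\|\widetilde R\widetilde R_{A'}^{-1}\|\le k$, and $R_{A'}$ elsewhere. Then $\widetilde R_k$ is a bounded field of determinant one times $\widetilde R_{A'}$, so it lies in $\mathcal C$. By dominated convergence, $\|R_k-R\|_\lambda\to0$.

Finally, letting $t\to\infty$ in (7) gives $I-E_{11}\in\mathcal C$. Multiplying by the fields $e^\Lambda$ and by rotations, and taking bounded limits, gives every bounded singular field. A general singular $R$ is the $\|\cdot\|_\lambda$-limit of $R\,\mathbf 1\{\|\widetilde R\|\le k\}$. ∎

## B Proofs for the determinant obstruction

### B.1 A dimension-free curvature bound

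In this subsection, all constants are absolute. Let $H$ be the Gaussian matrix in (4), and let $H_t$ be the Brownian motion on symmetric matrices with $H_t\sim\sqrt t\,H$. For a real or complex matrix $B$, put
$$m(B)=\|B\|_F^2+|\operatorname{Tr}B|^2.$$
A *determinantal product* is a function $F(K)=a\prod_j\det(I-A_jK)$ of a symmetric matrix $K$, with finitely many real matrices $A_j$ and a real constant $a\neq0$. If $F(K)\ne0$, then
$$F(K+Y)=F(K)\prod_j\det(I-B_jY),\qquad B_j=(I-A_jK)^{-1}A_j.\tag{8}$$
We call $\kappa_F(K)=\sum_jm(B_j)$ the *curvature* of $F$ at $K$.

**Proof outline.** Lemma 3 bounds a single random determinant. Lemma 4 uses it to show that a random second difference detects the curvature at the scale $\kappa_F^{-1/2}$. This scale varies from point to point, and Lemma 5 handles the variation with a maximal inequality.

We will twice use the elementary bound
$$\det P\le e^{\operatorname{Tr}(P-I)}\qquad(P\succeq0).\tag{9}$$

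**Lemma 3.** *If $B$ is complex and $m(B)\le1/4$, then $\mathbb E|\det(I+BH)|^2\le C$.*

*Proof.* Let $W$ be skew-symmetric with independent standard Gaussian entries above the diagonal. Let $\omega\sim\mathcal N(0,1)$, with $H,W,\omega$ independent. The matrix $Y=W+\mathrm i\omega I$ satisfies
$$\mathbb E\,Y_{ij}Y_{kl}=\delta_{ik}\delta_{jl}-\delta_{il}\delta_{jk}-\delta_{ij}\delta_{kl},$$
which is symmetric under the exchange $j\leftrightarrow l$.

As a function of a general matrix $X$, the polynomial $\phi(X)=\det(I+BX)$ is a linear combination of minors of $X$. So $\partial_{ij}\partial_{kl}\phi$ is antisymmetric under the same exchange. The operator $\mathcal D=\sum\mathbb E[Y_{ij}Y_{kl}]\,\partial_{ij}\partial_{kl}$ therefore annihilates $\phi$. Wick's formula gives $\mathbb E\,\phi(X+Y)=(e^{\mathcal D/2}\phi)(X)=\phi(X)$. By Jensen's inequality,
$$\mathbb E|\phi(H)|^2\le\mathbb E|\det(V+BG)|^2,\qquad V=I+\mathrm i\omega B,\quad G=H+W.$$

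The entries of $G$ are independent $\mathcal N(0,2)$ variables. Its distinct minors are orthogonal in $L^2$, and a minor of size $k$ has second moment $2^kk!=\int_0^\infty(2\tau)^ke^{-\tau}d\tau$. Expand $\det(V+BG)$ by Cauchy–Binet in the maximal minors of $[V\ \ B]$, take the second moment, and resum by Cauchy–Binet. This yields
$$\mathbb E_G|\det(V+BG)|^2=\int_0^\infty\det(VV^*+2\tau BB^*)\,e^{-\tau}d\tau.$$
By (9), the determinant on the right is at most $\exp(|\omega|+\omega^2/4+\tau/2)$. This is integrable against the laws of $\omega$ and $\tau$. ∎

**Lemma 4.** *There are $m_0,c_1\in(0,1)$ with the following property. If $B_1,\dots,B_L$ are real and $\mu=\sum_jm(B_j)\in(0,m_0]$, then*
$$\mathbb P\Big(\Big|\prod_j\det(I+B_jH)\det(I-B_jH)-1\Big|\ge\frac\mu8\Big)\ge c_1.$$

*Proof.* Fix one nonzero $B=B_j$, let $m=m(B)$, and write $\det(I+zBH)=\sum_kz^ke_k$. Lemma 3 and Cauchy's formula on the circle $|z|=(4m)^{-1/2}$ give $\|e_k\|_{L^2}\le C(4m)^{k/2}$. Gaussian hypercontractivity states that $\|p\|_{L^4}\le3^{k/2}\|p\|_{L^2}$ for polynomials of degree at most $k$ (Janson, 1997, Ch. 5). Hence $\|e_k\|_{L^4}\le C(12m)^{k/2}$.

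In $\xi_j=\det(I+BH)\det(I-BH)-1$, the terms of odd degree cancel. The quadratic term is $2e_2-e_1^2=-\operatorname{Tr}((BH)^2)$. For $m\le1/48$, summing the series and using (4) gives
$$\|\xi_j\|_{L^2}\le Cm,\qquad|\mathbb E\xi_j+m|\le Cm^2.$$

Put $\xi=\sum_j\xi_j$ and $\Xi=\sum_j|\xi_j|$. Then $\|\Xi\|_{L^2}\le C\mu$, and $\mathbb E|\xi|\ge\mu-C\mu^2\ge\mu/2$ when $m_0$ is small. By Cauchy–Schwarz,
$$\mu/2\le\mu/4+C\mu\,\mathbb P(|\xi|\ge\mu/4)^{1/2}.$$
So $\mathbb P(|\xi|\ge\mu/4)\ge2c_1$ for an absolute constant $c_1$. After decreasing $m_0$, we also have $\mathbb P(\Xi^2>\mu/8)\le8C^2\mu\le c_1$. Whenever $\Xi^2\le\mu/8$,
$$\Big|\prod_j(1+\xi_j)-1-\xi\Big|\le e^\Xi-1-\Xi\le\Xi^2\le\mu/8.$$
The claim follows. ∎

**Lemma 5 (A nearly constant product has small curvature).** *There are $p_0,\eta_0\in(0,\frac1{10}]$ with the following property. Let $F$ be a determinantal product, $T>0$ and $0<\eta\le\eta_0$. Let $K_t=K_0+H_t$, where $K_0$ is independent of the Brownian motion. Suppose that*
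$$\mathbb P(|F(K_t)-1|>\eta)\le p_0\qquad\text{for all }t\in[0,2T].$$
*If $\tau$ is an independent uniform time in $[0,T]$, then with probability at least $1/2$,*
$$|F(K_\tau)-1|\le\eta\qquad\text{and}\qquad\kappa_F(K_\tau)\le100\eta/T.$$

*Proof.* Take $\eta_0=m_0/100$. Define
$$\mathcal B=\{K:|F(K)-1|>\eta\},\qquad\mathcal U=\{K\notin\mathcal B:\kappa_F(K)>100\eta/T\}.$$

**1. Large curvature forces visits to $\mathcal B$.** Fix $K\in\mathcal U$ and put $h=100\eta/\kappa_F(K)<T$. For $s\in[h/2,h]$, apply Lemma 4 to the matrices $\sqrt s\,B_j$ from (8), for which $\mu\in[50\eta,100\eta]$. With probability at least $c_1$,
$$\left|\frac{F(K+H_s)F(K-H_s)}{F(K)^2}-1\right|>6\eta.$$
If neither $K+H_s$ nor $K-H_s$ lies in $\mathcal B$, the left side is at most $4\eta/(1-\eta)^2\le5\eta$. By symmetry, $\mathbb P(K+H_s\in\mathcal B)\ge c_1/2$. Therefore
$$\mathbb E\,\frac1h\int_0^h\mathbf 1_{\mathcal B}(K+H_s)\,ds\ge\frac{c_1}4.\tag{10}$$

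**2. A maximal inequality along the path.** Let $\beta(t)=\mathbf 1_{\mathcal B}(K_t)$ on $[0,2T]$, and let $\beta=0$ elsewhere. Put $\beta^*(t)=\sup_{h>0}\frac1h\int_t^{t+h}\beta$. By (10) and the Markov property,
$$\mathbb E[\beta^*(t)\mid K_t]\ge\frac{c_1}4\mathbf 1_{\mathcal U}(K_t)\qquad(0\le t\le T).$$
The one-sided Hardy–Littlewood inequality $\int(\beta^*)^2\le4\int\beta^2$ holds on each path. Hence
$$\frac{c_1^2}{16}\int_0^T\mathbb P(K_t\in\mathcal U)\,dt\le\mathbb E\int(\beta^*)^2\le8Tp_0.$$
It follows that $\mathbb P(K_\tau\in\mathcal B\cup\mathcal U)\le(1+128/c_1^2)p_0$, which is at most $1/2$ for small $p_0$. ∎

### B.2 Proof of Theorem 1: necessity

Let $R_{A^{(k)}}\to R$ in probability, and put $D_k=\det R_{A^{(k)}}$ and $D=\det R$. We pass to subsequences freely, and constants may depend on the sequence. Since $n\ge d$, the law of $S$ is equivalent to Lebesgue measure on $\mathbb S_{++}$. We may thus assume that $D_k\to D$ almost everywhere on $\mathbb S_{++}$. Suppose that $D\ne0$ on a set of positive measure.

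**1. Points of bounded curvature.** By Egorov's theorem, there are $a\ne0$ and a set $\Omega$ of positive measure on which $|D_k/a-1|\le\eta_0$ for all large $k$. Let $S_*\in\Omega$ be a Lebesgue density point. Then $\mathbb P(S_*+H_t\in\Omega)\to1$ as $t\downarrow0$.

Lemma 5 therefore applies to $D_k/a$, with $K_0=S_*$ and with $T$ independent of $k$. Choose a ball that contains $S_*+H_\tau$ with probability greater than $1/2$. This ball contains points $S_k$ with
$$|D_k(S_k)/a-1|\le\eta_0,\qquad\kappa_{D_k}(S_k)\le C.$$

**2. A normal family.** Apply (8) at $S_k$, obtaining matrices $B_{k,j}$. Let $\Gamma_k$ be the symmetric part of $\sum_jB_{k,j}$. Then
$$D_k(K)=D_k(S_k)\,e^{-\operatorname{Tr}(\Gamma_k(K-S_k))}\,\Pi_k(K),$$
where
$$\Pi_k(K)=\prod_j\det\big(I-B_{k,j}(K-S_k)\big)\,e^{\operatorname{Tr}(B_{k,j}(K-S_k))}.$$
By (9), $|\det(I-X)e^{\operatorname{Tr}X}|\le e^{\|X\|_F^2/2}$ for every complex $X$. Hence $|\Pi_k(K)|\le e^{C\|K-S_k\|^2}$ for complex symmetric $K$. By Montel's theorem, we may assume that $\Pi_k$ converges locally uniformly to an entire function $\Pi$. Since $\Pi_k(S_k)=1$ and the points $S_k$ are bounded, $\Pi$ is not identically zero. It is therefore nonzero at almost every real $K$.

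It follows that $\operatorname{Tr}(\Gamma_k(K-S_k))$ is bounded in $k$ for almost every $K\in\Omega$. Differences of such points $K$ span the symmetric matrices, so $\Gamma_k$ is bounded. Thus the functions $D_k$ are locally uniformly bounded on the complex symmetric matrices.

**3. Bounds on the weights.** Write $A_{k,j}$ for the preconditioners of the $k$-th network. By Step 2, the first two derivatives of $D_k$ at $0$ are bounded in $k$. We have $D_k(0)=1$, and near $0$,
$$\log D_k(K)=-\sum_j\operatorname{Tr}(A_{k,j}K)-\frac12\sum_j\operatorname{Tr}\big((A_{k,j}K)^2\big)+O(\|K\|^3).$$
So the symmetric part of $\sum_jA_{k,j}$ is bounded. Averaging the quadratic term over $K=H$ and using (4) gives $\sum_j\|A_{k,j}\|_F^2\le C$.

**4. Identifying the limit.** Order the factors of $D_k$ by decreasing Frobenius norm and pad with zeros, so that $\|A_{k,j}\|_F^2\le C/j$ for $j\ge1$. Along a subsequence, $A_{k,j}\to A_j$ for each $j$, the symmetric part of $\sum_jA_{k,j}$ tends to some $\Gamma$, and
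$$\Theta_k:=\sum_j\operatorname{vec}(A_{k,j})\operatorname{vec}(A_{k,j})^\top\to\Theta.$$
By Fatou's lemma, $\sum_j\|A_j\|_F^2<\infty$ and $\Theta-\sum_j\operatorname{vec}(A_j)\operatorname{vec}(A_j)^\top\succeq0$. Write this difference as $\sum_{i=1}^{d^2}\operatorname{vec}(G_i)\operatorname{vec}(G_i)^\top$.

Define $\chi(X)=\det(I-X)e^{\operatorname{Tr}X+\operatorname{Tr}(X^2)/2}$, so that $\chi(X)=1+O(\|X\|_F^3)$ near $0$. Then
$$D_k(S)=\exp\Big(-\sum_j\operatorname{Tr}(A_{k,j}S)-\frac12\sum_j\operatorname{Tr}\big((A_{k,j}S)^2\big)\Big)\prod_j\chi(A_{k,j}S).$$
The quadratic term is a linear function of $\Theta_k$. The product converges to $\prod_j\chi(A_jS)$, because $\sum_jj^{-3/2}<\infty$. So $D_k$ converges pointwise to the function (3), and $D$ agrees with it almost surely. ∎

## C Proof of Theorem 3

By (2), every rule satisfies
$$f(R)-f_{\rm Bayes}\ge\mathbb E\|R-R_\lambda\|_F^2.\tag{11}$$
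If $f_\infty=f_{\rm Bayes}$, then $R_\lambda$ is expressible, contrary to the second consequence of Theorem 1. This proves (a).

For (b), constants depend only on $\lambda$ and $\gamma$, and $d$ is large. Write $S=XX^\top/n$, where $X$ is a standard Gaussian $d\times n$ matrix. We use two standard facts.

**Extreme eigenvalues.** For $t\ge1$ and $n-d\ge4$,
$$\mathbb P\big(\|X\|\ge\sqrt n+\sqrt d+t\big)\le e^{-t^2/2},\qquad\mathbb P\Big(\|X^\dagger\|\ge\frac{e\sqrt n}{n-d+1}\,t\Big)\le t^{-(n-d)}$$
(Davidson and Szarek, 2001; Halko et al., 2011, Section 10). Consequently, every fixed moment of $\|S\|$ and $\|S^{-1}\|$ is bounded for large $d$. There are also constants $0<a<b$ such that the spectrum of $S$ lies in $[a,b]$ with probability tending to one.

**Concentration.** For $p\in\{2,4\}$, the Gaussian Poincaré inequality bounds the centered $L^p$ norm of a function of $X$ by an absolute constant times the $L^p$ norm of its gradient (Pisier, 1986). For a function $\phi(S)$, the squared Frobenius norm of the gradient in $X$ is $\frac4n\operatorname{Tr}(S(\nabla\phi)^2)\le4\|S\|\|\nabla\phi\|^2$. Hence
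$$\mathbb E|\phi-\mathbb E\phi|^p\le C\,\mathbb E\big[\|S\|^{p/2}\|\nabla\phi(S)\|^p\big].\tag{12}$$

### C.1 Upper bound for general preconditioners

Let $u=\log\det(I+S/\lambda)$, $c_\star=\mathbb Eu/d\in(0,1/\lambda]$ and $\zeta=u-c_\star\operatorname{Tr}S$. Then $\mathbb E\zeta=0$ and $\|\nabla\zeta\|\le1/\lambda$, so $\mathbb E\zeta^4\le C$ by (12). Define
$$R=R_\lambda^{\,\theta},\qquad\theta=\frac{c_\star\operatorname{Tr}S}{u}=1-\frac\zeta u>0.$$
This rule commutes with $S$, has norm at most one, and has determinant $e^{-c_\star\operatorname{Tr}S}$. So Theorem 2(b) applies.

For $z\ge0$ we have $|e^{-\theta z}-e^{-z}|\le|\theta-1|z$. Also, $\log(1+s/\lambda)/s$ decreases in $s$. Therefore
$$\|R-R_\lambda\|\le\frac{|\zeta|}{u}\log\Big(1+\frac{\|S\|}\lambda\Big)\le\frac{|\zeta|}{d}\,\|S\|\,\|S^{-1}\|.$$
By (2) and Cauchy–Schwarz,
$$f_\infty-f_{\rm Bayes}\le\|R-R_\lambda\|_\lambda^2\le\frac1d\,\mathbb E\big[\zeta^2\|S\|^2\|S^{-1}\|^2(1+\lambda\|S^{-1}\|)\big]\le\frac Cd.$$

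### C.2 Lower bound for general preconditioners

**1. Stability of the Wishart law.** The density of $S$ is $\rho\propto(\det S)^\alpha e^{-n\operatorname{Tr}S/2}$ on $\mathbb S_{++}$, where $\alpha=(n-d-1)/2$. For $\alpha>2$, its extension by zero is twice continuously differentiable, with integrable derivatives.

The generator of $H_t$ is $\Delta/2$, where $\Delta=\mathbb E\,\partial_H^2$. Using (4) and $\mathbb E(\operatorname{Tr}YH)^2=2\|Y\|_F^2$ for symmetric $Y$, we find
$$\psi:=\frac{\Delta\rho}{\rho}=2\Big\|\alpha S^{-1}-\frac n2I\Big\|_F^2-\alpha\operatorname{Tr}(S^{-2})-\alpha(\operatorname{Tr}S^{-1})^2.$$
We have $\mathbb E\psi=\int\Delta\rho=0$, and
$$\nabla\psi=-4\alpha\Big(\alpha S^{-1}-\frac n2I\Big)S^{-2}+2\alpha S^{-3}+2\alpha\operatorname{Tr}(S^{-1})S^{-2}.$$
Thus $\|\nabla\psi\|\le Cd^2(1+\|S^{-1}\|)^3$, and (12) gives $\|\Delta\rho\|_{L^1}=\mathbb E|\psi|\le Cd^2$. Since the heat semigroup contracts $L^1$,
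$$\operatorname{TV}(S+H_t,S)\le\tfrac t4\|\Delta\rho\|_{L^1}\le C_1td^2.$$
Set $T=p_0/(4C_1d^2)$. The total variation distance is then at most $p_0/2$ for all $t\le2T$.

**2. The determinants differ with constant probability.** Fix any network $A$, and consider the determinantal product
$$F(K)=\det R_A(K)\,\det(I+K/\lambda).$$
Suppose that $\mathbb P(|F(S)-1|>\eta)\le p_0/2$ for some $\eta\le\eta_0$. By Step 1, Lemma 5 applies with $K_0=S$.

By Markov's inequality and Step 1, the event that $K_\tau\succ0$ and $\operatorname{Tr}K_\tau\le4d$ has probability at least $3/4-p_0/2>1/2$. So some $K\succ0$ with $\operatorname{Tr}K\le4d$ has $\kappa_F(K)\le100\eta/T$.

The last factor of $F$ contributes the matrix $B=-(\lambda I+K)^{-1}$ in (8). By Jensen's inequality,
$$\frac{d^2}{(\lambda+4)^2}\le\big(\operatorname{Tr}(\lambda I+K)^{-1}\big)^2\le\kappa_F(K)\le\frac{400C_1}{p_0}\,\eta\,d^2.$$
This is false for a sufficiently small constant $\eta=\eta(\lambda,\gamma)$. For that $\eta$, every network of every depth satisfies
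$$\mathbb P(|F(S)-1|>\eta)>p_0/2.\tag{13}$$

**3. From the determinant to the loss.** Write $F(S)=\det(I+Y)$, where $Y=(R_A-R_\lambda)(I+S/\lambda)$. Since $|\det(I+Y)-1|\le e^{\|Y\|_*}-1$, inequality (13) gives $\mathbb E\|Y\|_*\ge\frac{p_0}2\log(1+\eta)$. On the other hand,
$$(\mathbb E\|Y\|_*)^2\le\mathbb E\|R_A-R_\lambda\|_F^2\cdot\mathbb E\|I+S/\lambda\|_F^2\le Cd\;\mathbb E\|R_A-R_\lambda\|_F^2.$$
With (11), this proves $f_\infty-f_{\rm Bayes}\ge c/d$.

### C.3 Preconditioning by the inverse covariance

The zero network has loss $d$, which gives the upper bound. For the lower bound, $R_A=p(S)$, where $p$ is a nonzero polynomial with only real roots. Fix $\eta\in(0,1/2]$, and put
$$F(s)=(1+s/\lambda)p(s),\qquad\Omega=\{s\in[a,b]:|F(s)-1|\le\eta\}.$$

**1. The set $\Omega$ has small Lebesgue measure.** Cut $(-\lambda,b]$ at the roots of $F$. Each resulting interval $J$ has a root at its left endpoint, so $v=\log|F|$ satisfies $v''\le-|J|^{-2}$ on $J$. On $\Omega$ we have $|v|\le2\eta$.

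If $|\Omega\cap J|>2h$, then $\Omega\cap J$ contains points $s_1<s_2<s_3$ with both gaps at least $h$. The value $v(s_2)$ exceeds the chord between $s_1$ and $s_3$ by at least $h^2/(2|J|^2)$ and by at most $4\eta$. Hence $h\le\sqrt{8\eta}\,|J|$. Summing over $J$ gives
$$|\Omega|\le6(b+\lambda)\sqrt\eta,$$
regardless of the degree of $p$.

**2. Many eigenvalues miss $\Omega$.** Apply Lemma 6 below with $\delta=12b/d$. For a sufficiently small constant $\eta$, the expected number of eigenvalues in $\Omega$ is at most $d/2+3$. For large $d$, the expected number in $[a,b]\setminus\Omega$ is therefore at least $d/3$. At each such eigenvalue,
$$\Big|p(s)-\frac\lambda{\lambda+s}\Big|\ge\frac{\eta\lambda}{\lambda+b}.$$
By (11), $f_\infty^{\rm cov}-f_{\rm Bayes}\ge cd$. ∎

## D Auxiliary lemmas

### D.1 Proof of Lemma 1

Under (1), the covariates do not change. Assign the query the label $0$. Suppose that at layer $\ell$, the last entry of each token $i$ is $y^{(i)}-\langle w_\ell,x^{(i)}\rangle$, as it is for $\ell=0$. The next layer subtracts
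$$\frac1n\sum_{j=1}^n\big(y^{(j)}-\langle w_\ell,x^{(j)}\rangle\big)\,x^{(j)\top}A_\ell^\top x^{(i)}=\langle A_\ell(g-Sw_\ell),x^{(i)}\rangle.$$
This proves the stated recursion. Equivalently, $w_{\ell+1}-S^{-1}g=(I-A_\ell S)(w_\ell-S^{-1}g)$, which gives the formula for $R_A$.

The posterior law of $w_\star$ is Gaussian, with mean $\hat w_{R_\lambda}$ and covariance $R_\lambda$. So $f(R)=\mathbb E\operatorname{Tr}R_\lambda+\mathbb E\|(R-R_\lambda)S^{-1}g\|^2$. Given the covariates, $S^{-1}g\sim\mathcal N(0,I+\lambda S^{-1})$, and (2) follows. ∎

### D.2 Eigenvalues in a set of small measure

The set $\Omega$ in Appendix C.3 may have arbitrarily many components, so weak convergence of the spectral distribution is not enough. We use the following bound instead.

**Lemma 6.** *Let $n\ge d$, $0<a<b$ and $\delta>0$, and let $\Omega\subset[a,b]$ be a Borel set. The expected number of eigenvalues of $S$ in $\Omega$ is at most*
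$$\frac{n^2\delta\,|\Omega|}{2a}+3\Big(\frac b\delta+1\Big).$$

*Proof.* Let $s_k$ be the eigenvalues of $S$, which are almost surely simple, and let $v_k$ be unit eigenvectors. Call $s_k$ *crowded* if $S$ has at least three eigenvalues in $(s_k,s_k+\delta]$. An interval of length $\delta$ contains at most three eigenvalues that are not crowded. This accounts for the second term.

Write $S=S'+xx^\top/n$ with $x=x^{(n)}$. Let $\Omega'$ be the set of $s\in\Omega$ for which $S'$ has at least two eigenvalues in $(s,s+\delta]$. By interlacing, every crowded eigenvalue in $\Omega$ lies in $\Omega'$. Since $s_k=\frac1n\sum_i\langle x^{(i)},v_k\rangle^2$, exchangeability of the samples gives
$$a\,\mathbb E\,\#\{\text{crowded }s_k\in\Omega\}\le\mathbb E\sum_k\mathbf 1_{\Omega'}(s_k)\langle x,v_k\rangle^2.\tag{14}$$

Condition on $S'$, which fixes $\Omega'$. Write $x=\sqrt{nt}\,u$, where $u$ is uniform on the sphere and $t$ is independent of $u$ with density $\pi$. Along the path $S'+tuu^\top$, we have $ds_k/dt=\langle u,v_k\rangle^2$. A point $s$ outside the spectrum of $S'$ is an eigenvalue exactly when $t\varphi_s=1$, where $\varphi_s=u^\top(sI-S')^{-1}u$. Changing variables from $t$ to $s$ shows that the conditional expectation of the sum in (14) equals
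$$n\int_{\Omega'}\mathbb E_u\big[\mathbf 1_{\{\varphi_s>0\}}\,\varphi_s^{-1}\pi(\varphi_s^{-1})\big]\,ds.$$
The integrand is the value at $1$ of the density of $t\varphi_s=x^\top(sI-S')^{-1}x/n$. This density is continuous on $(0,\infty)$, because $t\pi(t)$ is bounded and continuous.

For $s\in\Omega'$, diagonalizing the quadratic form exhibits an independent summand $-(c_1\xi_1^2+c_2\xi_2^2)$, where $\xi_1,\xi_2$ are independent standard Gaussians and $c_1,c_2\ge1/(n\delta)$. The density of this summand is at most $1/(2\sqrt{c_1c_2})\le n\delta/2$. Convolution preserves the bound. Hence the right side of (14) is at most $n^2\delta|\Omega|/2$. ∎
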